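\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}


\begin{document}
\title{Finite-sample strong duality and fully model-free primal-dual control of stochastic systems with few multiplicative noise channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract-}Strong duality explains Q-learning for the stochastic linear quadratic regulator (SLQR) as a primal-dual method. However, the design of Jiang and Zhang for multiplicative noise needs known diffusion matrices and sign conditions on the weights, and its analysis uses exact expectations. This paper proves a finite-sample version in which all system matrices are unknown, the noise is unobserved, and the weights may be indefinite. We assume stabilizability, a strictly feasible Riccati inequality, and $N$ noise channels with fourth moments bounded by $\nu$. The learner restarts the system at chosen state-input pairs and observes the next state exactly. It knows $N$, $\nu$, a bound $\kappa$ on the effective horizon, and a crude scale bound. For fixed $N$, with $n$ states and $m$ inputs, $\widetilde O(\nu(n+m))+O(\nu\kappa^2\varepsilon^{-1}\log(1/\delta))$ samples yield, with probability $1-\delta$, primal and dual problems without a gap whose solution is stabilizing and $\varepsilon$-optimal for the true system. Thus the dimension is added to the accuracy term and does not multiply it. For one channel with a diffusion matrix of rank at least two, the hidden logarithms disappear, and two examples show that the bound is then optimal up to an absolute constant.

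\section{Introduction}

The stochastic linear quadratic regulator (SLQR) with multiplicative noise goes back to Wonham \cite{wonham}. It can be well posed even for indefinite weights \cite{chen}, and it is closely tied to linear matrix inequalities \cite{rami}. Its classical solution needs every coefficient of the system. This has motivated reinforcement learning methods such as policy gradient \cite{gravell}, Q-learning \cite{du,lai} and policy iteration (PI) \cite{cao}.

Lee and Hu \cite{lee} derived Q-learning for the deterministic regulator from Lagrangian duality, and \cite{li} treated additive noise. Jiang and Zhang \cite{JZ} extended the approach to multiplicative noise. Under $Q\succeq0$, $R\succ0$, stabilizability and exact detectability, they proved strong duality \cite[Theorem 1]{JZ} and the convergence of a primal-dual iteration \cite[Theorem 3]{JZ}. Their data-based version needs the diffusion matrices and a stabilizing gain, and its sampling error is not analyzed. They left open the fully model-free design and the model-free design for indefinite weights.

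Several works address parts of these questions. Guo, Jiang and Zhang \cite{guo} gave a model-free semidefinite program, with a robustness analysis, for a discounted problem with $Q\succeq0$ and $R\succ0$. The model-free PI of \cite{cao} treats an indefinite problem and constructs its own initial stabilizer. Identification from many trajectories was studied in \cite{xing}. The closest finite-sample control results are those of Coppens and Patrinos \cite{cp20,cp22}, where the suboptimality is inversely proportional to the number of samples. When the noise matrices are unknown, \cite{cp22} expands the dynamics in a basis of $n(n+m)$ matrices, and the constant in the rate grows with the dimension.

The model of \cite{JZ}, however, has a single noise channel, and its application has two. We show that with few channels and chosen experiments, almost all unknown parameters can be determined exactly or at a geometric rate. The number left for statistical averaging does not depend on $n$ or $m$. A related effect is known for scalar regression with rank-one heteroscedastic noise \cite{baby}. We know of no such result for SLQR.

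Our contributions are the following.
\begin{description}
\item[(1)] Theorem~\ref{main} extends the strong duality and convergence theorems of \cite{JZ} to problems built from finitely many samples. No system matrix and no stabilizing gain is given. The sign and detectability conditions are replaced by the weaker requirement that the Riccati inequality be strictly feasible. This answers both questions of \cite{JZ} when the system can be restarted, states are observed exactly, and bounds on the fourth moments and on the conditioning are known.

\item[(2)] For a fixed number $N$ of channels, the sample size is
$\widetilde O(\nu(n+m))+O(\nu\kappa^2\varepsilon^{-1}\log(1/\delta))$. No rank or genericity condition is imposed on the noise matrices.

\item[(3)] For $N=1$ and a diffusion matrix of rank at least two, the optimal sample size has the exact order
$$\nu\big(n+m+\kappa^2\varepsilon^{-1}\log(1/\delta)\big)$$
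whenever $n\ge3$, $\nu\ge4$, $\kappa\ge10$, $\varepsilon\le10^{-4}$ and $\delta\le1/16$. The lower bound is Theorem~\ref{lower}.
\end{description}

Section 2 states the problem and recalls off-line PI in the form we need. Section 3 shows how strong duality behaves under an error in the second moments, estimates these moments, and proves the main theorem. Section 4 gives the two examples behind the lower bound, and Section 5 concludes.

Notations: $\mathscr S_n$: the real symmetric $n\times n$ matrices; $A'$: the transpose; $\|\cdot\|$: the Euclidean or spectral norm; $\E$: expectation; $e_j$: the $j$th coordinate vector; $d:=n+m$; $I_F:=[I_n\ \ F']'$; $X_{11},X_{12},X_{22}$: the blocks of $X\in\mathscr S_d$ for the splitting $n+m$; $\pm X\preceq Y$: $-Y\preceq X\preceq Y$; $\T^\dagger$: the adjoint of $\T$ for the trace inner product; $c$: a positive absolute constant that may change from line to line. A linear map between spaces of symmetric matrices is \emph{positive} if it preserves positive semidefiniteness.

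\section{Problem formulation and preliminaries}

\subsection{SLQR problem}

Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k+\sum_{i=1}^N(C_ix_k+D_iu_k)w_k^i,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and $N\ge1$. Put $v_k=[x_k'\ u_k']'$, $H_0=[A\ B]$ and $H_i=[C_i\ D_i]$. Then $x_{k+1}=M_kv_k$, where $M_k=H_0+\sum_iw_k^iH_i$.

\begin{assumption}\label{noise}
The vectors $w_k\in\R^N$ are independent, with $\E w_k=0$, $\E w_kw_k'=I_N$ and $\E(a'w_k)^4\le\nu\|a\|^4$ for all $a\in\R^N$.
\end{assumption}

The \emph{moment map} of (\ref{sys}) and its biquadratic form are
$$
\T(P)=\sum_{i=0}^NH_i'PH_i,\qquad q(y,v)=v'\T(yy')v=\E(y'M_kv)^2 .
$$
Conversely, every biquadratic form determines a linear map $\mathscr S_n\to\mathscr S_d$ through the same relation. The map is positive iff the form is nonnegative.

Let $\Lambda\in\mathscr S_d$ be a known weight, possibly indefinite. For any positive map $\T:\mathscr S_n\to\mathscr S_d$, put $\T_F(P)=I_F'\T(P)I_F$. Let $\mathscr F(\T)$ be the set of gains $F\in\R^{m\times n}$ for which $\T_F$ has spectral radius less than one. For such $F$, let $P_F$ be the unique solution of
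$$P_F=I_F'\Lambda I_F+\T_F(P_F).$$
For system (\ref{sys}), $\mathscr F(\T)$ is the set of mean-square stabilizing gains. Under $u_k=Fx_k$ and $x_0=z$, the cost is $\E\sum_kv_k'\Lambda v_k=z'P_Fz$.

{\bf Problem (SLQR).} Given $Z\succeq0$, minimize $\Tr(ZP_F)$ over $F\in\mathscr F(\T)$.

\begin{definition}\label{reg}
The pair $(\T,\Lambda)$ is \emph{regular} if $\mathscr F(\T)\neq\emptyset$ and some $P_0\in\mathscr S_n$ satisfies the strict Riccati inequality
$$\Lambda_0:=\Lambda+\T(P_0)-\diag(P_0,0)\succ0 .$$
\end{definition}

As in \cite{JZ}, the initial state and input of an experiment can be chosen freely. We use experiments of one step.

\begin{definition}
To take a \emph{sample at} $v\in\R^d$ is to observe $Mv$, where $M$ is the next unused matrix of the sequence $(M_k)$. The choice of $v$ may depend on earlier samples and on independent randomness. The noise is not observed.
\end{definition}

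\subsection{Off-line PI for positive maps}

The facts in this subsection are standard in substance \cite{damm,rami,JZ}. We prove them because our estimate of $\T$ will be positive but need not be the moment map of a system.

\begin{lemma}\label{lyap}
Let $\mathcal D:\mathscr S_n\to\mathscr S_n$ be positive.
\begin{description}
\item[(a)] If $Y\succeq0$ and $Y-\mathcal D(Y)\succ0$, then $\mathcal D$ has spectral radius less than one.
\item[(b)] If $\mathcal D$ has spectral radius less than one and $Y-\mathcal D(Y)=W\succeq0$, then $Y\succeq W$.
\end{description}
\end{lemma}
{\bf Proof.} In (a), $Y\succ0$ and $\mathcal D(Y)\preceq\lambda Y$ for some $\lambda\in(0,1)$. Hence $\pm\mathcal D^k(W)\preceq\lambda^kY$ whenever $\pm W\preceq Y$. In (b), $Y=\sum_{k\ge0}\mathcal D^k(W)$. $\blacksquare$

Write $\mathcal G(X)=-X_{22}^{-1}X_{12}'$. The dual and primal updates of \cite{JZ} are
\begin{equation}\label{PI}
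X^i=\Lambda+\T(I_{F^i}'X^iI_{F^i}),\qquad F^{i+1}=\mathcal G(X^i).
\end{equation}

\begin{lemma}\label{ric}
Let $(\T,\Lambda)$ be regular. There is exactly one triple $(P^*,X^*,F^*)$ with
\begin{equation}\label{gare}
P^*\succeq P_0,\quad X^*=\Lambda+\T(P^*),\quad F^*=\mathcal G(X^*),\quad P^*=I_{F^*}'X^*I_{F^*}.
\end{equation}
It satisfies $X_{22}^*\succ0$, $F^*\in\mathscr F(\T)$, $P^*=P_{F^*}$ and
\begin{equation}\label{gap}
P_F-P^*\succeq(F-F^*)'X_{22}^*(F-F^*)\quad\text{for all }F\in\mathscr F(\T).
\end{equation}
From any $F^0\in\mathscr F(\T)$, iteration (\ref{PI}) is well defined and converges to $(X^*,F^*)$.
\end{lemma}
{\bf Proof.} {\bf Step 1:} For all $F$ and $P$,
\begin{equation}\label{shift}
I_F'(\Lambda+\T(P))I_F-P=I_F'\Lambda_0I_F+\T_F(P-P_0)-(P-P_0).
\end{equation}
If $P\succeq P_0$, then $X=\Lambda+\T(P)$ has $X_{22}\succeq(\Lambda_0)_{22}\succ0$, and
\begin{equation}\label{square}
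I_F'XI_F=I_{\mathcal G(X)}'XI_{\mathcal G(X)}+(F-\mathcal G(X))'X_{22}(F-\mathcal G(X)).
\end{equation}
Suppose (\ref{gare}) holds. By (\ref{shift}) and Lemma~\ref{lyap}(a), $F^*\in\mathscr F(\T)$, so $P^*=P_{F^*}$. By (\ref{square}), $Y=P_F-P^*$ satisfies $Y-\T_F(Y)=(F-F^*)'X^*_{22}(F-F^*)$. Lemma~\ref{lyap}(b) gives (\ref{gap}), which implies uniqueness.

{\bf Step 2:} Let $F^i\in\mathscr F(\T)$ and $P^i=P_{F^i}$. The unique solution of the dual update is $X^i=\Lambda+\T(P^i)$. By (\ref{shift}) and Lemma~\ref{lyap}(b), $P^i\succeq P_0$. By (\ref{square}), $I_{F^{i+1}}'X^iI_{F^{i+1}}\preceq P^i$. Now (\ref{shift}) and Lemma~\ref{lyap}(a) give $F^{i+1}\in\mathscr F(\T)$, and Lemma~\ref{lyap}(b) gives $P^{i+1}\preceq P^i$. So $P^i$ converges, and $X^i$ and $F^i$ converge with it. Since $P^i=I_{F^i}'X^iI_{F^i}$, the limit satisfies (\ref{gare}). $\blacksquare$

\begin{assumption}\label{cond}
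The pair $(\T,\Lambda)$ of system (\ref{sys}) is regular. Besides $N$ and $\nu$, the learner knows numbers $\kappa\ge1$ and $\chi\ge2$ such that, for some $P_0$ as in Definition~\ref{reg} and some $\Pi\in\mathscr S_n$,
\begin{gather*}
\pm P_0\preceq\Pi,\qquad P^*-P_0\preceq\Pi,\qquad \T(\Pi)\preceq\kappa\Lambda_0,\\
\Tr(\Pi)I_d\preceq\chi\Lambda_0,\qquad \T(I_n)\preceq\chi I_d .
\end{gather*}
\end{assumption}

Such numbers exist for every regular pair, and the learner does not need $P_0$ or $\Pi$. If $\Lambda\succ0$, one may take $P_0=0$, $\Pi=P^*$ and any $\kappa$ with $X^*\preceq\kappa\Lambda$. Then $\kappa$ bounds the ratio of the optimal Q-function to the stage cost, so it is an effective horizon. The scale bound $\chi$ will appear only inside logarithms.

\begin{remark}\label{covers}
The hypotheses of \cite{JZ} imply regularity. Under them, the Riccati equation has a solution $P^*\succeq0$ with a stabilizing gain $F^*$ and $X_{22}^*\succeq R\succ0$ \cite[Lemma 3]{JZ}. Let $Y-\T_{F^*}(Y)=I_n$ and $P_0=P^*-tY$. Then
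$$v'\Lambda_0v=(u-F^*x)'X_{22}^*(u-F^*x)+t\,v'\big(\diag(Y,0)-\T(Y)\big)v .$$
The first form is nonnegative, and on its kernel the second equals $t\|x\|^2$. Hence $\Lambda_0\succ0$ for small $t>0$.
\end{remark}

\section{Primal-dual optimization from samples}

\subsection{Problem reformulation}

We write the primal and dual problems of \cite{JZ} for an arbitrary positive map.

{\bf ($\mathcal P$-SLQR) (Primal Problem).}
$$J_{\mathcal P}(\T):=\inf\big\{\Tr(\Lambda S):\ S=I_F(\T^\dagger(S)+Z)I_F',\ S\succeq0,\ F\in\mathscr F(\T)\big\}.$$

{\bf ($\mathcal D$-SLQR) (Dual Problem).}
$$J_{\mathcal D}(\T):=\sup_{X\in\mathscr S_d}\ \inf_{S\succeq0,\ F\in\mathscr F(\T)}\mathscr L(X,F,S),$$
where
$$\mathscr L(X,F,S)=\Tr(ZI_F'XI_F)+\Tr\big[(\Lambda+\T(I_F'XI_F)-X)S\big].$$
The argument of \cite{lee,JZ} carries over to regular pairs.

\begin{proposition}\label{dual}
If $(\T,\Lambda)$ is regular, then $J_{\mathcal P}(\T)=J_{\mathcal D}(\T)=\Tr(ZP^*)$ for every $Z\succeq0$. The two values are attained at $F^*$ and $X^*$.
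\end{proposition}
{\bf Proof.} For $F\in\mathscr F(\T)$, the constraint has the unique solution $S=I_F\sum_{k\ge0}(\T_F^\dagger)^k(Z)I_F'\succeq0$, and $\Tr(\Lambda S)=\Tr(ZP_F)$. By (\ref{gap}), $J_{\mathcal P}(\T)=\Tr(ZP^*)$. By (\ref{square}), $I_F'X^*I_F\succeq P^*$ for every $F$, so $\Lambda+\T(I_F'X^*I_F)\succeq X^*$. Hence $\mathscr L(X^*,F,S)\ge\Tr(ZP^*)$ for all $S\succeq0$, and weak duality finishes the proof. $\blacksquare$

We next replace $\T$ by an estimate. It is known that the loss is then of second order in the error \cite{mania,cp20}. We need an explicit form without dimensional factors, and obtain it by turning the error in the dynamics into an error in the weight.

\begin{proposition}\label{pert}
Let Assumptions~\ref{noise} and \ref{cond} hold. Let $\hat\T$ be a positive map whose form $\hat q$ satisfies
\begin{equation}\label{rel}
|\hat q(y,v)-q(y,v)|\le\eta\big(q(y,v)+\chi^{-1}\|y\|^2\|v\|^2\big)\quad\text{for all }y,v,
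\end{equation}
where $\gamma:=6\kappa\eta<1$. Then $(\hat\T,\Lambda)$ is regular, and its triple $(\hat P,\hat X,\hat F)$ from Lemma~\ref{ric} satisfies $\hat F\in\mathscr F(\T)$. With $P_{\hat F}$ evaluated on the true system,
\begin{gather*}
P_{\hat F}-P^*\preceq\frac{\gamma^2}{1-\gamma^2}(P^*-P_0),\\
\pm(\hat P-P^*)\preceq\gamma(P^*-P_0),\qquad \pm(\hat X-X^*)\preceq\gamma\big(X^*-\diag(P_0,0)\big).
\end{gather*}
\end{proposition}
{\bf Proof.} Put $\Delta=\hat\T-\T$, $\theta=\gamma/3$ and $\tilde P=P^*-P_0$.

{\bf Step 1:} For $Y\succeq0$, the spectral decomposition and (\ref{rel}) give $\pm\Delta(Y)\preceq\eta(\T(Y)+\chi^{-1}\Tr(Y)I_d)$. If $\pm Y\preceq\Pi$, apply this to both terms of $Y=\frac12(\Pi+Y)-\frac12(\Pi-Y)$ to get
\begin{equation}\label{theta}
\pm\Delta(Y)\preceq\eta(\kappa+1)\Lambda_0\preceq\theta\Lambda_0 .
\end{equation}
Thus $\Lambda+\hat\T(P_0)-\diag(P_0,0)=\Lambda_0+\Delta(P_0)$ lies between $(1-\theta)\Lambda_0$ and $(1+\theta)\Lambda_0$. By (\ref{shift}) and (\ref{theta}),
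$$\tilde P-\hat\T_{F^*}(\tilde P)=I_{F^*}'(\Lambda_0-\Delta(\tilde P))I_{F^*}\succeq(1-\theta)I_{F^*}'\Lambda_0I_{F^*}\succ0 .$$
So $F^*\in\mathscr F(\hat\T)$, and $(\hat\T,\Lambda)$ is regular with the same $P_0$. Let $P_0+Y$ be the cost matrix of $F^*$ for $\hat\T$. By (\ref{shift}), $Y-\hat\T_{F^*}(Y)\preceq(1+\theta)I_{F^*}'\Lambda_0I_{F^*}$. Lemma~\ref{lyap}(b) and (\ref{gap}) now yield
$$0\preceq\hat P-P_0\preceq Y\preceq\frac{1+\theta}{1-\theta}\tilde P\preceq2\Pi .$$

{\bf Step 2:} Let $\Gamma=\Delta(\hat P)=\Delta(P_0)+\Delta(\hat P-P_0)$. By (\ref{theta}), $\pm\Gamma\preceq\gamma\Lambda_0$, so $(\T,\Lambda+\Gamma)$ is regular with the same $P_0$. Moreover,
$$\hat X=\Lambda+\hat\T(\hat P)=(\Lambda+\Gamma)+\T(\hat P).$$
Hence $(\hat P,\hat X,\hat F)$ solves (\ref{gare}) for the \emph{true} dynamics and the weight $\Lambda+\Gamma$. In particular, $\hat F\in\mathscr F(\T)$.

{\bf Step 3:} Fix $z\in\R^n$. The adapted trajectories $\mathbf v=(v_k)$ of (\ref{sys}) with $x_0=z$ and $\E\sum_k\|v_k\|^2<\infty$ form an affine space. Define
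$$\langle\mathbf v,\bar{\mathbf v}\rangle=\E\sum_kv_k'\Lambda_0\bar v_k,\qquad \Gamma[\mathbf v,\bar{\mathbf v}]=\E\sum_kv_k'\Gamma\bar v_k,\qquad |\mathbf v|^2=\langle\mathbf v,\mathbf v\rangle .$$
Then $|\Gamma[\mathbf v,\bar{\mathbf v}]|\le\gamma|\mathbf v||\bar{\mathbf v}|$. Since $\Lambda_0=X^*-\diag(P^*,0)+\diag(\tilde P,0)-\T(\tilde P)$, telescoping gives
$$|\mathbf v|^2=z'\tilde Pz+\E\sum_k(u_k-F^*x_k)'X_{22}^*(u_k-F^*x_k).$$
So the trajectory $\mathbf v^*$ of $F^*$ minimizes $|\mathbf v|^2$, with value $z'\tilde Pz$. By Step 2 and the same computation, the trajectory $\hat{\mathbf v}$ of $\hat F$ minimizes $|\mathbf v|^2+\Gamma[\mathbf v,\mathbf v]$, with value $z'(\hat P-P_0)z$. Comparing the two minima bounds $\hat P-P^*$. The bound on $\hat X-X^*=\Gamma+\T(\hat P-P^*)$ follows, because $\Lambda_0+\T(\tilde P)=X^*-\diag(P_0,0)$.

Finally, let $\mathbf e=\hat{\mathbf v}-\mathbf v^*$. The two optimality conditions are $\langle\mathbf v^*,\mathbf e\rangle=0$ and $\langle\hat{\mathbf v},\mathbf e\rangle=-\Gamma[\hat{\mathbf v},\mathbf e]$. They give $|\mathbf e|\le\gamma|\hat{\mathbf v}|$, and therefore
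$$|\hat{\mathbf v}|^2=|\mathbf v^*|^2+|\mathbf e|^2\le|\mathbf v^*|^2+\gamma^2|\hat{\mathbf v}|^2 .$$
By (\ref{shift}), $|\hat{\mathbf v}|^2=z'(P_{\hat F}-P_0)z$. This proves the remaining bound. $\blacksquare$

\subsection{Estimation of the moment map}

This subsection contains the main construction, which achieves (\ref{rel}) without knowing any $H_i$. Put
$$p=N+1,\qquad \HH=\spn\{H_1,\dots,H_N\},\qquad \V=\spn\{H_0,\dots,H_N\},$$
and write $\V v=\{Kv:K\in\V\}$, and likewise $\HH v$. Every procedure below stops with an arbitrary output if a step cannot be carried out within its sample budget. This happens only on the stated failure events.

By Minkowski's inequality and $\nu\ge1$, every real affine function $\xi$ of $w_k$ satisfies
\begin{equation}\label{kurt}
\E\xi^4\le4\nu(\E\xi^2)^2 .
\end{equation}

\begin{lemma}\label{hull}
Suppose the affine hull of the earlier samples at $v$ is not yet $H_0v+\HH v$. Then a new sample at $v$ enlarges it with conditional probability at least $1/(4\nu)$. With probability at least $1-\delta$, any $r$ required enlargements take at most $\lceil8\nu(r+4\log(1/\delta))\rceil$ such samples.
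\end{lemma}
{\bf Proof.} Choose an affine function that vanishes on the current hull but not on all of $H_0v+\HH v$. Its value $\xi$ at the new sample has $\E\xi^2>0$. By the Cauchy--Schwarz inequality and (\ref{kurt}), $\Pr(\xi\ne0)\ge(\E\xi^2)^2/\E\xi^4\ge1/(4\nu)$. For the second claim, compare with a binomial variable. If its mean is $\mu$, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$. $\blacksquare$

At most $p$ enlargements complete the hull at $v$, and its linear span is then $\V v$. The next lemma shows that $O(pd)$ of these spans determine $\V$ outside a subspace of dimension at most $p$. Perturbing a vector of maximal local rank is a classical device in the theory of locally linearly dependent operators \cite{bresar}.

\begin{lemma}\label{alg}
Let $a\in\R^d$ maximize $\dim\V a$, and let $\pi$ be the orthogonal projector onto $(\V a)^\perp$. Let $\mathcal K$ be the space of all $K\in\R^{n\times d}$ with $Kv\in\V v$ at the points
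\begin{equation}\label{probes}
v=a\quad\text{and}\quad v=a+te_j,\qquad t=1,\dots,p+1,\quad j=1,\dots,d .
\end{equation}
Then $\pi\mathcal K=\pi\V$.
\end{lemma}
{\bf Proof.} Clearly $\V\subset\mathcal K$. Let $K\in\mathcal K$. After subtracting an element of $\V$, we may assume $Ka=0$. It suffices to show that then $\pi K=0$.

Choose $K_1,\dots,K_\rho\in\V$, with $\rho\le p$, such that $K_1a,\dots,K_\rho a$ is a basis of $\V a$. Fix $j$ and put $v(t)=a+te_j$. For $t=1,\dots,p+1$ we have $Ke_j=t^{-1}Kv(t)\in\V v(t)$. For these $t$, the columns of
$$[\,Ke_j\ \ K_1v(t)\ \ \cdots\ \ K_\rho v(t)\,]$$
lie in a space of dimension at most $\rho$. The minors of order $\rho+1$ are polynomials in $t$ of degree at most $p$ with $p+1$ roots, so they also vanish at $t=0$. Hence $Ke_j\in\V a$ for every $j$. $\blacksquare$

The remaining rows are learned by repeated reweighting, an idea also used in \cite{baby}. We need the Kiefer--Wolfowitz theorem \cite{KW}: a compact set $\Phi$ that spans $\R^r$ carries a finitely supported probability measure whose second moment matrix $\Sigma$ is invertible and satisfies $\phi'\Sigma^{-1}\phi\le r$ for all $\phi\in\Phi$.

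\begin{lemma}\label{adapt}
Let $\Omega$ be a compact set of pairs $(y,v)$ of unit vectors. Let $\mathcal W$ be a known linear space of continuous functions on $\Omega$, of dimension at most $s$, where $s\ge1$. Let $\alpha\in(0,\frac14]$, $\zeta\in(0,1]$, $\delta\in(0,\frac12]$ and $\ell=\lceil\log_2(\chi/\zeta)\rceil$. Suppose that some $q^\circ\in\mathcal W$ satisfies $|q-q^\circ|\le\alpha\zeta/(4\sqrt s)$ on $\Omega$. Then
$$c\nu s^2\big[\ell\log(\ell/\delta)+\alpha^{-2}\log(1/\delta)\big]$$
samples yield $\tilde q\in\mathcal W$ such that, with probability at least $1-\delta$,
$$|\tilde q-q|\le\alpha(2q+\zeta)\quad\text{on }\Omega .$$
\end{lemma}
{\bf Proof.} The case $\mathcal W=\{0\}$ is trivial. Otherwise let $f$ be the vector of functions in a basis of $\mathcal W$, and write $q^\circ=f'b^\circ$.

{\bf Step 1:} Suppose a continuous function $h\ge\max(q,\zeta)$ is known, and let $\beta\in[\alpha,\frac14]$ and $\delta_1\le\frac12$. We construct $\tilde q\in\mathcal W$ with $|\tilde q-q|\le\beta h$, with failure probability at most $\delta_1$.

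Apply the Kiefer--Wolfowitz theorem to the values of $\phi=f/h$. Draw $(y,v)$ from the resulting design, take a sample at $v$, and form
$$b=\Sigma^{-1}\phi(y,v)\,\frac{(y'Mv)^2}{h(y,v)} .$$
Write $\|b\|_\Sigma^2=b'\Sigma b$. By (\ref{kurt}) and $q\le h$, we have $\E\|b\|_\Sigma^2\le4\nu s$. Also $\E b-b^\circ=\Sigma^{-1}\E[\phi\,(q-q^\circ)/h]$, so Bessel's inequality gives $\|\E b-b^\circ\|_\Sigma\le\beta/(4\sqrt s)$.

We estimate $\E b$ by the median-of-means device \cite{NY}. Put $r=\beta/(2\sqrt s)$, and form $\lceil8\log(1/\delta_1)\rceil$ averages of $\lceil144\nu s/r^2\rceil$ independent draws each. By Chebyshev's inequality, each average is within $r/3$ of $\E b$ in the norm $\|\cdot\|_\Sigma$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are so with probability at least $1-\delta_1$. Choose an average $\tilde b$ that is within $2r/3$ of more than half of the averages. Then $\|\tilde b-\E b\|_\Sigma\le r$, and $\tilde q=f'\tilde b$ satisfies
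$$\frac{|\tilde q-q|}{h}\le\sqrt s\,\|\tilde b-b^\circ\|_\Sigma+\frac\beta4\le\beta .$$
This round uses at most $c\nu s^2\beta^{-2}\log(1/\delta_1)$ samples.

{\bf Step 2:} Start from $h_0=\chi$. Given $h_t$, run Step 1 with $\beta=\frac14$ and $\delta_1=\delta/(2\ell)$, and put $h_{t+1}=\max(\tilde q+h_t/4,\zeta)$. On success,
$$\max(q,\zeta)\le h_{t+1}\le\max(q+h_t/2,\zeta).$$
By induction, $h_t\le2q+\max(2^{-t}\chi,\zeta)$, so $h_\ell\le2q+\zeta$. A last round with $h=h_\ell$, $\beta=\alpha$ and $\delta_1=\delta/2$ completes the proof. $\blacksquare$

\begin{proposition}\label{general}
Let Assumptions~\ref{noise} and \ref{cond} hold, let $\eta,\delta\in(0,\frac12]$, and put $L_0=\log(2Nd\chi/\eta)$. Then
$$c\nu N^8\big[dL_0\log(dL_0/\delta)+\eta^{-2}\log(1/\delta)\big]$$
samples yield, with probability at least $1-\delta$, a positive map satisfying (\ref{rel}).
\end{proposition}
{\bf Proof.} Put $\mu=\eta/(16p^2\chi)$ and $\zeta_1=\mu^2/(9\chi pd)$. Each step is given failure probability $\delta/3$.

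{\bf Step 1 (all but $p$ rows).} Draw a standard Gaussian vector $a$. It maximizes $\dim\V a$ almost surely, since the other vectors lie in the zero set of a nonzero polynomial. Take $c\nu(p+\log(pd/\delta))$ samples at each point in (\ref{probes}). By Lemma~\ref{hull} and a union bound, they reveal all the spaces $\V v$ at these points. Lemma~\ref{alg} then gives $\pi\V$ exactly. Let $y_1,\dots,y_\rho$, with $\rho\le p$, be an orthonormal basis of $\V a$.

{\bf Step 2 (the remaining rows).} For each $j\le\rho$ we find a subspace $V_j\subset\R^d$ with $\dim V_j\le p$ and
\begin{equation}\label{small}
q(y_j,v)\le d\zeta_1\|v\|^2\quad\text{for all }v\perp V_j .
\end{equation}
If $d\le p$, take $V_j=\R^d$. Otherwise start with $V=\spn\{e_1,\dots,e_p\}$, and do the following for $t=p+1,\dots,d$.

Let $U=V+\spn\{e_t\}$, which has dimension $p+1$. The form $q(y_j,v)=\sum_{i=0}^N(y_j'H_iv)^2$ has rank at most $p$ in $v$, so it vanishes at some unit vector of $U$. Apply Lemma~\ref{adapt} to the pairs $(y_j,v)$ with $v\in U$ and $\|v\|=1$. Take for $\mathcal W$ the quadratic forms on $U$, and take $q^\circ=q$, $s=3p^2$, $\alpha=\frac14$, $\zeta=\zeta_1$ and failure probability $\delta/(3pd)$. Let the unit vector $z_t\in U$ minimize the estimate $\tilde q(y_j,\cdot)$. Then
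$$\tfrac12q(y_j,z_t)-\tfrac14\zeta_1\le\tilde q(y_j,z_t)\le\tfrac14\zeta_1,$$
so $q(y_j,z_t)\le\zeta_1$. Replace $V$ by the orthogonal complement of $z_t$ in $U$.

Let $V_j$ be the final $V$. The vectors $z_{p+1},\dots,z_d$ form an orthonormal basis of $V_j^\perp$. On this space the nonnegative form $q(y_j,\cdot)$ has trace at most $d\zeta_1$, which gives (\ref{small}). There are at most $pd$ calls to Lemma~\ref{adapt}, and $\log_2(\chi/\zeta_1)\le cL_0$. So this step uses at most $c\nu p^5dL_0\log(pdL_0/\delta)$ samples.

{\bf Step 3 (averaging in a small space).} Let $\pi_j$ be the orthogonal projector onto $V_j$. The space
$$\mathcal M=\pi\V+\sum_{j\le\rho}\{y_jg':g\in V_j\}$$
is now known, and $\dim\mathcal M\le p+p^2$. The random matrix $M^\circ=\pi M+\sum_jy_jy_j'M\pi_j$ takes its values in $\mathcal M$. For a unit vector $v$, (\ref{small}) gives
$$\E\|(M-M^\circ)v\|^2=\sum_jq\big(y_j,(I_d-\pi_j)v\big)\le pd\zeta_1=\frac{\mu^2}{9\chi}.$$
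Put $q^\circ(y,v)=\E(y'M^\circ v)^2$. On pairs of unit vectors we have $|\sqrt q-\sqrt{q^\circ}|\le\mu/(3\sqrt\chi)$ and $q\le\chi$, hence $|q-q^\circ|\le\mu$.

Let $\mathcal W$ be the span of the forms $(y'K_1v)(y'K_2v)$ with $K_1,K_2\in\mathcal M$. It contains $q^\circ$, and its dimension is at most $s=4p^4$, whatever $n$ and $m$ are. Apply Lemma~\ref{adapt} on all pairs of unit vectors with $\alpha=\eta/2$ and $\zeta=1/\chi$. Its hypothesis holds because $\alpha\zeta/(4\sqrt s)=\mu$. Define the biquadratic form
$$\hat q(y,v)=\tilde q(y,v)+\alpha\zeta\|y\|^2\|v\|^2 .$$
Then $\hat q\ge(1-\eta)q\ge0$, and (\ref{rel}) holds by homogeneity. This step uses at most $c\nu p^8[L_0\log(L_0/\delta)+\eta^{-2}\log(1/\delta)]$ samples. Adding the three counts proves the claim. $\blacksquare$

For generic noise matrices there is a shorter procedure.

\begin{definition}
The noise is \emph{separated} if $\dim(\HH a+\HH g)=2N$ for some $a,g\in\R^d$.
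\end{definition}

For $N=1$ this means $\operatorname{rank}[C_1\ D_1]\ge2$. For $n\ge2N$ it holds for almost all $H_1,\dots,H_N$. Step 1 below is the separating-vector argument from the theory of reflexive operator spaces \cite{ding}.

\begin{proposition}\label{sep}
Let Assumption~\ref{noise} hold, let the noise be separated, and let $\eta,\delta\in(0,\frac12]$. Then
$$c\nu\big[Nd+\eta^{-2}\big(N\log(2N)+\log(1/\delta)\big)\big]$$
samples yield, with probability at least $1-\delta$, a positive map with $|\hat q-q|\le\eta q$.
\end{proposition}
{\bf Proof.} {\bf Step 1:} Draw independent standard Gaussian vectors $a,g_1,\dots,g_d$. Almost surely the $g_j$ form a basis, and $\dim(\HH a+\HH g_j)=2N$ for each $j$. So $\HH a\cap\HH g_j=\{0\}$, and $K\mapsto Kv$ is injective on $\HH$ at each of the $2d+1$ points $v=a,\ g_j,\ a+g_j$. Sample at each of them until the affine hull has dimension $N$. By Lemma~\ref{hull}, $c\nu(Nd+\log(1/\delta))$ samples in total suffice with probability at least $1-\delta/2$.

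Suppose $Kv\in H_0v+\HH v$ at all these points. Then $K-H_0$ agrees with some $K_1,K_2,K_3\in\HH$ at $a$, $g_j$ and $a+g_j$, respectively. Linearity gives $(K_1-K_3)a=(K_3-K_2)g_j$, so $K_1=K_2=K_3$. Since $K_1$ does not depend on $j$, we get $K=H_0+K_1$. The data therefore determine the affine space $H_0+\HH$ exactly.

{\bf Step 2:} Choose a point $G_0$ of this affine space and a basis $G_1,\dots,G_N$ of $\HH$. Each further sample at $a$ determines the vector $\xi=(1,\xi_1,\dots,\xi_N)'$ with $M=G_0+\sum_i\xi_iG_i$. This vector is a fixed invertible linear image of $(1,w_k')'$. So $W=\E\xi\xi'\succ0$, and $q=\psi'W\psi$ with $\psi=(y'G_iv)_{i=0}^N$.

Put $\eta_0=\eta/6$. Form $\lceil8(p\log(1+4p)+\log(2/\delta))\rceil$ averages $W_j$ of $\lceil32\nu/\eta_0^2\rceil$ matrices $\xi\xi'$ each. We claim that, with probability at least $1-\delta/2$,
\begin{equation}\label{med}
\big|\operatorname{median}_j\,(b'W_jb)-b'Wb\big|\le2\eta_0\,b'Wb\quad\text{for all }b\in\R^p .
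\end{equation}
After a linear substitution we may assume $W=I_p$. Fix a unit vector $b$. By (\ref{kurt}), $\E\|\xi\|^4\le4\nu p^2$. By Chebyshev's inequality, each of the events $|b'W_jb-1|>\eta_0$ and $\|W_j-I_p\|>p\eta_0$ has probability at most $1/8$. Take a $1/(2p)$-net of the unit sphere with at most $(1+4p)^p$ points. By Hoeffding's inequality, with probability at least $1-\delta/2$, for every net point more than half of the $W_j$ avoid both events. For these $W_j$, moving $b$ by $1/(2p)$ along the sphere changes $b'(W_j-I_p)b$ by at most $\eta_0$. This proves (\ref{med}).

Choose any symmetric $\hat W$ that satisfies (\ref{med}) in place of $W$. Then
$$\frac{1-\eta/3}{1+\eta/3}\,W\preceq\hat W\preceq\frac{1+\eta/3}{1-\eta/3}\,W,$$
so $\pm(\hat W-W)\preceq\eta W$. Take $\hat q=\psi'\hat W\psi$. $\blacksquare$

\begin{remark}
Noise that is not separated occurs in practice. In the arm-movement model of \cite[Section 4]{JZ}, $N=2$ and both noise matrices have rank one, so $\dim(\HH a+\HH g)\le2$. Such noise is handled by Proposition~\ref{general}.
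\end{remark}

\subsection{Primal-dual algorithm}

Algorithm 1 draws all its samples in the first line and reuses them in every iteration.

\begin{algorithm}
\caption{Fully Model-Free Primal-Dual Algorithm}
\begin{algorithmic}[1]
\State Sampling: with $\eta=\sqrt\varepsilon/(9\kappa)$, build $\hat\T$ by Proposition~\ref{general}, or by Proposition~\ref{sep} if the noise is known to be separated;
\State Initialization: find $S\succ0$ with $S_{11}\succ\hat\T^\dagger(S)$, and set $F^0=S_{12}'S_{11}^{-1}$;
\For{$i=0,1,2,\dots$}
\State Dual update: solve $X^i=\Lambda+\hat\T(I_{F^i}'X^iI_{F^i})$;
\State Primal update: $F^{i+1}=-(X_{22}^i)^{-1}(X_{12}^i)'$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
(Strong Duality from Samples) Let Assumptions~\ref{noise} and \ref{cond} hold. Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $L=\log(2Nd\kappa\chi/\varepsilon)$. Algorithm 1 uses at most
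\begin{equation}\label{Tgen}
c\nu N^8\Big[(n+m)L\log\frac{(n+m)L}{\delta}+\frac{\kappa^2}{\varepsilon}\log\frac1\delta\Big]
\end{equation}
samples. If the noise is known to be separated, it uses at most
\begin{equation}\label{Tsep}
c\nu\Big[N(n+m)+\frac{\kappa^2}{\varepsilon}\Big(N\log(2N)+\log\frac1\delta\Big)\Big].
\end{equation}
With probability at least $1-\delta$, the following hold simultaneously for all $Z\succeq0$.
\begin{description}
\item[(a)] $J_{\mathcal P}(\hat\T)=J_{\mathcal D}(\hat\T)$. The iterates $(X^i,F^i)$ are well defined and converge to a pair $(\hat X,\hat F)$ at which these values are attained.
\item[(b)] The gain $\hat F$ stabilizes system (\ref{sys}) in mean square, and its true cost satisfies
$$0\le\Tr(ZP_{\hat F})-J_{\mathcal D}(\T)\le\varepsilon\Tr\big(Z(P^*-P_0)\big).$$
In particular, $P_{\hat F}\preceq(1+\varepsilon)P^*$ when $P_0=0$.
\item[(c)] The optimal value and the Q-function are recovered:
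\begin{gather*}
|J_{\mathcal D}(\hat\T)-J_{\mathcal P}(\T)|\le\sqrt\varepsilon\,\Tr\big(Z(P^*-P_0)\big),\\
\pm(\hat X-X^*)\preceq\sqrt\varepsilon\,\big(X^*-\diag(P_0,0)\big).
\end{gather*}
\end{description}
\end{theorem}
{\bf Proof.} Propositions~\ref{general} and \ref{sep} give the sample counts. They also show that $\hat\T$ is positive and satisfies (\ref{rel}) with probability at least $1-\delta$. On this event Proposition~\ref{pert} applies with $\gamma=\frac23\sqrt\varepsilon$, for which $\gamma^2/(1-\gamma^2)\le\varepsilon$. Applying Proposition~\ref{dual} to both $\T$ and $\hat\T$ gives (b), (c), and the equality and attainment in (a).

It remains to check the initialization. Take $F\in\mathscr F(\hat\T)$ and $Y=\sum_{k\ge0}(\hat\T_F^\dagger)^k(I_n)$. Then $S=I_FYI_F'+tI_d$ is feasible in line 2 for small $t>0$. For any feasible $S$, the Schur complement gives $I_{F^0}S_{11}I_{F^0}'\preceq S$, so
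$$\hat\T_{F^0}^\dagger(S_{11})\preceq\hat\T^\dagger(S)\prec S_{11}.$$
By Lemma~\ref{lyap}(a), $F^0\in\mathscr F(\hat\T)$. Lemma~\ref{ric} gives the convergence. $\blacksquare$

\begin{remark}
By Remark~\ref{covers}, Theorems 1 and 3 of \cite{JZ} correspond to the exact case $\hat\T=\T$. Theorem~\ref{main} counts samples and assumes exact arithmetic. We do not bound the running time of the design step in Lemma~\ref{adapt} or of the choice of $\hat W$. Also, the last term of (\ref{Tgen}) is free of $n$ and $m$ for given $\kappa$, but $\kappa$ itself may grow along a family of larger systems.
\end{remark}

\section{Examples}

This section solves two examples in closed form to show that both terms of the sample size are necessary. Let $\mathfrak C$ be the class of stabilizable systems (\ref{sys}) that satisfy Assumption~\ref{noise} with
$$N=1,\qquad \operatorname{rank}[C_1\ D_1]\ge2,\qquad \Lambda=I_d,\qquad \T(P^*)\preceq\kappa I_d .$$
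For these systems $I_n\preceq P^*\preceq(\kappa+1)I_n$. So Assumption~\ref{cond} holds with $P_0=0$, $\Pi=P^*$ and $\chi=n(\kappa+1)$.

\begin{theorem}\label{lower}
Let $n\ge3$, $m\ge1$, $\nu\ge4$, $\kappa\ge10$, $0<\varepsilon\le10^{-4}$ and $0<\delta\le1/16$. Suppose an algorithm takes at most $T$ samples and, for every system in $\mathfrak C$, returns with probability at least $1-\delta$ a stabilizing gain $F$ with $P_F\preceq(1+\varepsilon)P^*$. Then
$$T\ge c\nu\Big(n+m+\frac{\kappa^2}{\varepsilon}\log\frac1\delta\Big).$$
\end{theorem}
{\bf Proof.} In this proof, subscripts on $x$ and $u$ denote coordinates, and $x^+$ is the next state. Coordinates of $x^+$ that are not listed are zero. It suffices to bound $T$ below by each of the two terms.

{\bf Example 1 (the accuracy term).} Put $b=\kappa/5$, $a_2^2=1-1/b$, $a_3^2=1-1/(2b)$ and $r=100\sqrt\varepsilon\le1$. For $t\in\{0,r/b\}$, consider
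$$x_2^+=a_2\omega x_2+u_1,\qquad x_3^+=a_3\omega x_3+x_1-u_1 .$$
Here $\omega$ equals each of $\pm\sqrt{\nu/2}$ with probability $(1-t)/\nu$, and is zero otherwise. Since $t\le\frac12$, the normalized noise $w=\omega/\sqrt{1-t}$ has fourth moment at most $\nu$. The diffusion matrix has rank two, and $F=0$ is stabilizing.

Substitution in (\ref{gare}) shows that $P^*=\diag(\lambda_1,\lambda_2,\lambda_3,1,\dots,1)$ and $F^*=f_te_1e_1'$, where
\begin{gather*}
\lambda_j=\frac1{1-a_j^2(1-t)}\quad(j=2,3),\\
f_t=\frac{\lambda_3}{1+\lambda_2+\lambda_3},\qquad \lambda_1=1+(1+\lambda_2)f_t\le1+\lambda_3 .
\end{gather*}
Since $\lambda_2\le b$ and $\lambda_3\le2b$, we have $\T(P^*)\preceq(\lambda_2+2\lambda_3)I_d\preceq\kappa I_d$. So both systems belong to $\mathfrak C$. The matrix $X_{22}^*$ is diagonal with first entry $1+\lambda_2+\lambda_3$. By (\ref{gap}), the $(1,1)$ entry of a successful output is within $\sqrt\varepsilon$ of $f_t$.

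Now $1/f_t=1+1/\lambda_3+\lambda_2/\lambda_3$. When $t$ moves from $0$ to $r/b$, the term $1/\lambda_3$ increases, and $\lambda_2/\lambda_3$ increases by
$$\frac{1/2+a_3^2r}{1+a_2^2r}-\frac12=\frac{r}{2(1+a_2^2r)}\ge\frac r4 .$$
As $f_t\ge1/3$, it follows that $f_0-f_{r/b}\ge r/36>2\sqrt\varepsilon$. The algorithm therefore distinguishes the two systems, with both error probabilities at most $\delta$.

In both systems a sample is the same function of $(v,\omega)$. The Kullback--Leibler divergence of the law of $\omega$ at $t=r/b$ from its law at $t=0$ is at most the chi-square divergence, which is at most $4t^2/\nu$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsy}, the error probabilities of a test between two laws with divergence $\mathrm{KL}$ sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12\exp(-4Tt^2/\nu)$. With $t=500\sqrt\varepsilon/\kappa$ and $\delta\le1/16$, this gives $T\ge c\nu\kappa^2\varepsilon^{-1}\log(1/\delta)$.

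{\bf Example 2 (the dimension term).} For unit vectors $g\in\spn\{e_3,\dots,e_n\}$ and $f\in\R^m$, consider
$$x_1^+=(g'x+f'u)w,\qquad x_2^+=\tfrac12x_2w .$$
Here $w$ equals each of $\pm\sqrt\nu$ with probability $1/(2\nu)$, and is zero otherwise. Again $F=0$ is stabilizing. By (\ref{gare}),
$$P^*=I_n+\tfrac13e_2e_2'+\tfrac12gg',\qquad F^*=-\tfrac12fg',\qquad \T(P^*)\preceq2I_d .$$
So the system belongs to $\mathfrak C$. By (\ref{gap}), a successful output satisfies $\|2F+fg'\|\le\sqrt{6\varepsilon}<\frac12$.

Let $k=\max(n-2,m)$, so that $k\ge d/4$. Of the vectors $g$ and $f$, call $\varphi$ one that ranges over a space of dimension $k$. Draw it uniformly from the unit sphere, and fix the other. A successful output determines $\varphi$ with error less than $\frac12$.

Suppose $T\le\nu k/4$. By Markov's inequality, with probability at least $\frac12$, at most $k/2$ of the first $T$ noise values are nonzero. Condition on such a noise sequence and on the randomness of the algorithm. The output then depends on $\varphi$ through at most $k/2$ adaptively chosen linear measurements. By giving more information, we may assume that their directions are orthonormal.

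Let $\varphi_\perp$ be the component of $\varphi$ orthogonal to the first $j$ directions. By induction on $j$, given the first $j$ answers, $\varphi_\perp$ is uniform on a sphere centered at the origin in their orthogonal complement. Each further measurement therefore multiplies $\E\|\varphi_\perp\|^2$ by $1-1/(k-j)$, so $\E\|\varphi_\perp\|^2=1-j/k\ge\frac12$. Hence, at the end, $\|\varphi_\perp\|\ge\frac12$ with probability at least $\frac13$. In that case the symmetry $\varphi_\perp\mapsto-\varphi_\perp$ forces an error of at least $\frac12$ with conditional probability at least $\frac12$. The algorithm thus fails with probability at least $1/12>\delta$ for some $\varphi$, a contradiction. So $T>\nu d/16$. $\blacksquare$

\begin{remark}
On $\mathfrak C$, in the parameter range of Theorem~\ref{lower}, the bound (\ref{Tsep}) is optimal up to an absolute constant. Adding independent Gaussian channels with zero matrices preserves Assumption~\ref{noise}. So, for every fixed $N$, (\ref{Tgen}) is optimal apart from the logarithms in its first term. Since the lower bound grows with $\nu$, second moments of the noise alone admit no uniform finite-sample guarantee.
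\end{remark}

\section{Conclusion}

We have shown that strong duality and the primal-dual iteration for SLQR remain valid when the whole model is replaced by finitely many chosen one-step samples. The result covers stabilizable systems with a strictly feasible Riccati inequality and noise with bounded fourth moments, given the bounds in Assumption~\ref{cond}. For a fixed number of channels, the dimension enters the sample size only through an additive, nearly linear term. For one channel of rank at least two, the order is exact. The exponent $8$ in (\ref{Tgen}) has not been optimized, and the best dependence on $N$ is open. Other open questions are learning without restarts and the effect of additive or measurement noise, under which our exact subspace recovery no longer applies.

\end{document}
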